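\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true, linkcolor=black, citecolor=black, urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Prb}{\mathbb P}

\title{A short proof of global identification for categorical outcomes in IV models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
This paper gives an elementary proof of the global identification theorem of \citet{boussim2025}. With a binary treatment and a binary instrument, the theorem says that association similarity and categorywise dominance determine both potential-outcome distributions of an unordered categorical outcome. The original proof solves a quadratic for each category and then studies a Jacobian. I instead compare two observationally equivalent populations and follow the signs of their differences. The argument takes two short steps, solves no equation, and uses no calculus or linear algebra. It also shows that weak dominance is enough, provided at most one category is unaffected by the instrument.
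\end{abstract}

\section{Introduction}

When people choose their own treatment, the outcomes of the treated are a poor guide to what treatment would do for everyone else. An instrument reveals the effect on those whose choice it changes, but population effects require a further restriction. Such restrictions often lead to nonlinear equations, and identification then depends on showing that these equations have only one solution.

For unordered categorical outcomes, \citet{boussim2025} proposes a restriction called \emph{association similarity}: the odds ratios linking treatment choice to the outcome are the same for the two potential outcomes. The main theorem of that paper shows that this restriction identifies both potential-outcome distributions under a testable dominance condition. Its proof solves for the unobserved probabilities as functions of two multipliers, differentiates the resulting adding-up equations, verifies that the Jacobian is strictly diagonally dominant, and integrates it along a segment.

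This paper proves the same theorem, under the same assumptions, without any of these operations. To see the idea, take two populations that generate the same data. Under association similarity, a certain ratio between them depends on the instrument value but not on the category. After the populations are suitably labeled, this ratio must rise with the instrument if some category loses probability under no treatment. It must fall if some category loses probability under treatment. It cannot do both, so one of the two distributions loses probability nowhere and is therefore unchanged. The other is then unchanged as well.

The proof is in Appendix~\ref{app:main}. The three propositions that follow the theorem are by-products of the argument and are not used to prove it.

\section{Related Literature}

The closest work is \citet{boussim2025}, which I cite in its October 2026 version. The model, Theorem~\ref{t:global}, and the product form (\ref{eq:product}) of association similarity all come from that paper, which takes its notion of discrete dependence from \citet{geenens2020}. I know of no other proof of the theorem. My contribution is the uniqueness argument and its extension to weak dominance.

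Jacobian conditions are a common route to global identification in IV models. \citet{ch2005,ch2013} use full-rank conditions in the IV quantile model. \citet{cfhw2024} use the univalence theorem of \citet{gale1965} in a model that restricts local dependence. The original proof of Theorem~\ref{t:global} belongs to this tradition.

Another line of work obtains uniqueness from monotonicity. \citet{bgh2013} prove that demand systems are invertible by combining substitution patterns with adding up, without smoothness assumptions. Comparing two candidate solutions through their ratio is also a standard device for uniqueness in matrix scaling; see \citet{sinkhorn1964} and the survey of \citet{idel2016} on that problem. I borrow these two general ideas, but the proof invokes no result from either literature.

\section{Framework and discrete dependence}

\subsection{Potential outcomes and latent probability tables}

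A \emph{population} is a joint law of $(Y_0,Y_1,D_0,D_1,Z)$. The instrument $Z$ and the potential treatments $D_0,D_1$ lie in $\{0,1\}$, and the potential outcomes $Y_0,Y_1$ lie in a finite set $\{c_1,\dots,c_q\}$. The researcher knows the law of $(Y,D,Z)$, where $D=D_Z$ and $Y=Y_D$. This notation builds in consistency and exclusion. The goal is to learn the vectors $\pi_0$ and $\pi_1$ with entries
\[
\pi_{dk}=\Prb(Y_d=c_k),
\]
and hence the effects $\tau_k=\pi_{1k}-\pi_{0k}$.

For each $z$, name the cells of the $q\times2$ tables of $(Y_0,D_z)$ and $(Y_1,D_z)$ as follows:
\[
\begin{aligned}
a_{zk}&=\Prb(Y_0=c_k,D_z=0), &\qquad x_{zk}&=\Prb(Y_0=c_k,D_z=1),\\
y_{zk}&=\Prb(Y_1=c_k,D_z=0), & b_{zk}&=\Prb(Y_1=c_k,D_z=1).
\end{aligned}
\]
In the notation of \citet{boussim2025}, $(a_{zk},x_{zk},y_{zk},b_{zk})=(q^0_{z,k,0},q^0_{z,k,1},q^1_{z,k,0},q^1_{z,k,1})$.

\subsection{Odds ratios}

When the cells are positive, dependence in the two tables is measured by the odds of treatment in category $k$ relative to category $1$:
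\begin{equation}\label{eq:or}
\omega^0_{zk}=\frac{x_{zk}/a_{zk}}{x_{z1}/a_{z1}},
\qquad
\omega^1_{zk}=\frac{b_{zk}/y_{zk}}{b_{z1}/y_{z1}}.
\end{equation}

\section{Identification results}

\subsection{Point identification}

I keep the three assumptions and the dominance condition of \citet{boussim2025}.

\begin{assumption}[Instrument validity]\label{a:iv}
The instrument takes each value with positive probability and is independent of $(Y_0,Y_1,D_0,D_1)$.
\end{assumption}

It follows that $a_{zk}=\Prb(Y=c_k,D=0\mid Z=z)$ and $b_{zk}=\Prb(Y=c_k,D=1\mid Z=z)$, so these cells are observed. The unobserved cells are
\begin{equation}\label{eq:missing}
x_{zk}=\pi_{0k}-a_{zk},
\qquad
y_{zk}=\pi_{1k}-b_{zk}.
\end{equation}

\begin{assumption}[Interior tables]\label{a:positive}
All cells $a_{zk},b_{zk},x_{zk},y_{zk}$ are strictly positive.
\end{assumption}

\begin{assumption}[Association similarity]\label{a:similar}
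The odds ratios satisfy $\omega^0_{zk}=\omega^1_{zk}$ for all $z$ and $k$.
\end{assumption}

By (\ref{eq:or}), the quotient $\omega^0_{zk}/\omega^1_{zk}$ equals $x_{zk}y_{zk}/(a_{zk}b_{zk})$ divided by the same expression at $k=1$. Assumption~\ref{a:similar} therefore holds exactly when there are numbers $u_0,u_1$ such that
\begin{equation}\label{eq:product}
x_{zk}\,y_{zk}=e^{u_z}a_{zk}\,b_{zk}
\qquad\text{for all } z,k.
\end{equation}

\begin{condition}[Categorywise dominance]\label{c:dom}
The observed cells satisfy $a_{0k}>a_{1k}$ and $b_{1k}>b_{0k}$ for all $k$.
\end{condition}

\begin{theorem}[Global identification; \citealp{boussim2025}]\label{t:global}
Under Assumptions~\ref{a:iv}--\ref{a:similar} and Condition~\ref{c:dom}, $\pi_0$ and $\pi_1$ are identified. That is, any two populations that meet these requirements and share the same law of $(Y,D,Z)$ have the same $\pi_0$ and $\pi_1$.
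\end{theorem}

By (\ref{eq:missing}), the theorem also identifies all four latent tables.

\subsection{Sensitivity and the identifying equations}

For sensitivity analysis, \citet{boussim2025} fixes the departures $h_{zk}=\log(\omega^0_{zk}/\omega^1_{zk})$ at values that need not be zero. The unknowns $(\pi_0,\pi_1,u_0,u_1)$ then solve
\begin{equation}\label{eq:system}
\begin{gathered}
(\pi_{0k}-a_{zk})(\pi_{1k}-b_{zk})=e^{u_z+h_{zk}}a_{zk}b_{zk}
\qquad\text{for all } z,k,\\
\sum_k\pi_{0k}=1,\qquad \sum_k\pi_{1k}=1.
\end{gathered}
\end{equation}
Call a solution \emph{admissible} if $\pi_{0k}>a_{zk}$ and $\pi_{1k}>b_{zk}$ for all $z,k$.

\begin{proposition}[Uniqueness for each departure]\label{p:departure}
If the observed cells are positive and satisfy Condition~\ref{c:dom}, then (\ref{eq:system}) has at most one admissible solution for each $h$.
\end{proposition}

Under the hypotheses of Theorem~\ref{t:global}, the true population supplies an admissible solution at $h=0$. The true distributions are thus given by the only admissible solution of an explicit system in the observed probabilities.

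\section{Discussion of categorywise dominance}

\subsection{Economic interpretation and weak dominance}

Under the monotonicity assumption $D_1\ge D_0$ of \citet{imbens1994},
\[
a_{0k}-a_{1k}=\Prb(Y_0=c_k,D_1>D_0),
\qquad
b_{1k}-b_{0k}=\Prb(Y_1=c_k,D_1>D_0).
\]
The weak form of Condition~\ref{c:dom} is then automatic; it is the testable implication studied by \citet{balke1997} and \citet{kitagawa2015}. The strict form further requires compliers to appear in every category under both treatment states. The new proof needs less. Call category $k$ \emph{unaffected} if both $a_{0k}=a_{1k}$ and $b_{1k}=b_{0k}$.

\begin{proposition}[Weak dominance]\label{p:weak}
Theorem~\ref{t:global} remains true if Condition~\ref{c:dom} is replaced by the following: $a_{0k}\ge a_{1k}$ and $b_{1k}\ge b_{0k}$ for all $k$, and at most one category is unaffected. With two unaffected categories, identification can fail even though the instrument is relevant.
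\end{proposition}

\subsection{Connection with the original proof}

The original proof treats $(u_0,u_1)$ as the unknown. It must therefore express the cells as functions of these multipliers and control their derivatives. I treat $(\pi_0,\pi_1)$ as the unknown. By (\ref{eq:missing}), a change in these vectors shifts each unobserved cell by the same amount at both instrument values. Dominance says at which value that shift is proportionally larger, and nothing more is needed.

\citet{boussim2025} also derives a root formula for computation and builds a population from any solution of the equations, which gives sharpness of the sensitivity bounds. Theorem~\ref{t:global} needs neither, since its hypotheses already provide a population, and I do not revisit them.

\section{Estimation}

The estimator of \citet{boussim2025} solves (\ref{eq:system}) at $h=0$, with sample frequencies in place of $a_{zk}$ and $b_{zk}$. Its large-sample justification uses a nonsingular Jacobian. The sign argument supplies this fact too.

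\begin{proposition}[Nonsingularity]\label{p:smooth}
Under the hypotheses of Proposition~\ref{p:departure}, the Jacobian of the $2q+2$ equations (\ref{eq:system}) with respect to $(\pi_0,\pi_1,u_0,u_1)$ is nonsingular at any admissible solution.
\end{proposition}

By the implicit function theorem, the admissible solution persists and varies smoothly when the observed cells are perturbed. Delta-method inference under random sampling therefore goes through as in the original paper.

\section{Conclusion}

Global identification under association similarity follows from dividing one set of product equations by another and using the fact that probabilities sum to one. The same comparison gives the uniqueness needed for sensitivity analysis and the regularity needed for inference. It also shows that strict dominance can be relaxed to weak dominance with at most one unaffected category.

\appendix
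\section{Proofs}

\subsection{Proof of Theorem~\ref{t:global}}\label{app:main}

\paragraph{Step 1: Dividing the product equations.}
Take two populations as in the theorem and mark one with tildes, choosing the labels so that $\tilde u_0\ge u_0$. The vectors $\alpha=\tilde\pi_0-\pi_0$ and $\beta=\tilde\pi_1-\pi_1$ each sum to zero. The populations share the observed cells $a_{zk},b_{zk}$, so (\ref{eq:missing}) gives $\tilde x_{zk}=x_{zk}+\alpha_k$ and $\tilde y_{zk}=y_{zk}+\beta_k$. Dividing the two versions of (\ref{eq:product}) yields
\begin{equation}\label{eq:ratio}
\left(1+\frac{\alpha_k}{x_{zk}}\right)
\left(1+\frac{\beta_k}{y_{zk}}\right)=\lambda_z
\qquad\text{for all } z,k,
\end{equation}
where $\lambda_z=e^{\tilde u_z-u_z}$ and $\lambda_0\ge1$. Both factors are positive by Assumption~\ref{a:positive}.

\paragraph{Step 2: Comparing signs.}
By (\ref{eq:missing}) and Condition~\ref{c:dom}, $x_{1k}>x_{0k}$ and $y_{1k}<y_{0k}$ for every $k$.
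\begin{itemize}
\item[(i)] If $\alpha_k<0$ for some $k$, then $\beta_k>0$ because $\lambda_0\ge1$. Both factors in (\ref{eq:ratio}) are then larger at $z=1$ than at $z=0$, so $\lambda_1>\lambda_0$.
\item[(ii)] If $\beta_k<0$ for some $k$, then $\alpha_k>0$ because $\lambda_0\ge1$. Both factors in (\ref{eq:ratio}) are then smaller at $z=1$ than at $z=0$, so $\lambda_1<\lambda_0$.
\end{itemize}
These conclusions are incompatible, so one of $\alpha,\beta$ has no negative entry. That vector sums to zero, so it is zero. By (i) and (ii), a negative entry in the other vector would require a positive entry in this one. Hence the other vector also has no negative entry and is zero. Thus $\tilde\pi_0=\pi_0$ and $\tilde\pi_1=\pi_1$.
\hfill$\square$

\subsection{Proof of Proposition~\ref{p:departure}}

Take two admissible solutions, labeled so that $\tilde u_0\ge u_0$, and define their unobserved cells by (\ref{eq:missing}). These cells are positive, and the differences $\alpha,\beta$ each sum to zero. When the product equations are divided, $e^{h_{zk}}$ cancels and leaves (\ref{eq:ratio}). Step 2 gives $\alpha=\beta=0$. Then $\lambda_0=\lambda_1=1$, so the multipliers also agree.
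\hfill$\square$

\subsection{Proof of Proposition~\ref{p:weak}}

\paragraph{Identification.}
Step 1 is unchanged. In Step 2, the inequalities between $\lambda_0$ and $\lambda_1$ now hold weakly, and they remain strict unless the category used is unaffected. Suppose $\alpha_i<0$ and $\beta_j<0$. Then $\beta_i>0$, so $i\ne j$. Category $i$ gives $\lambda_1\ge\lambda_0$ and category $j$ gives $\lambda_1\le\lambda_0$. At most one of the two is unaffected, so one inequality is strict, which is a contradiction. Hence one of $\alpha,\beta$ has no negative entry, and Step 2 concludes as before.

\paragraph{Failure with two unaffected categories.}
Let $q=3$ and let $Z$ be an independent fair coin. In the first population $Y_0=Y_1$, with the following probabilities in tenths:
\[
\begin{array}{c|ccc}
(D_0,D_1)&c_1&c_2&c_3\\
\hline
(1,1)&1&2&1\\
(0,1)&0&0&2\\
(0,0)&2&1&1
\end{array}
\]
Assumptions~\ref{a:iv}--\ref{a:similar} and weak dominance hold. Categories $1$ and $2$ are unaffected, and the instrument raises the treatment rate from $0.4$ to $0.6$.

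Form a second population by exchanging $c_1$ and $c_2$ in $Y_0$ on the stratum $(1,1)$, and in $Y_1$ on the stratum $(0,0)$. These outcomes are never observed, so the law of $(Y,D,Z)$ is the same. For $k=1,2$ and both $z$, the exchange swaps the values of $x_{zk}$ and $y_{zk}$, and it leaves category $3$ alone. Positivity and (\ref{eq:product}) are preserved, so the second population also satisfies Assumptions~\ref{a:iv}--\ref{a:similar}. Yet $\tau=(0,0,0)$ in the first population and $\tau=(-0.2,\,0.2,\,0)$ in the second.
\hfill$\square$

\subsection{Proof of Proposition~\ref{p:smooth}}

Let $(\alpha,\beta,v_0,v_1)$ lie in the kernel of the Jacobian, with its sign chosen so that $v_0\ge0$. Differentiating (\ref{eq:system}) and dividing each product equation by $x_{zk}y_{zk}$ gives
\[
\frac{\alpha_k}{x_{zk}}+\frac{\beta_k}{y_{zk}}=v_z
\quad\text{for all } z,k,
\qquad
\sum_k\alpha_k=\sum_k\beta_k=0.
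\]
Recall that $x_{1k}>x_{0k}$ and $y_{1k}<y_{0k}$. If $\alpha_k<0$, then $\beta_k>0$, both terms rise with $z$, and $v_1>v_0$. If $\beta_k<0$, then $\alpha_k>0$, both terms fall with $z$, and $v_1<v_0$. As in Step 2, $\alpha=\beta=0$, and hence $v_0=v_1=0$.
\hfill$\square$

\end{document}
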